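\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.35cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\cc}{\mathbf c}

\title{Exact Solutions of the Multi-Look Search Game\\with Three Boxes, Two Balls, or Two Cost Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-look search-cost game, a Hider places $k$ balls in $n$ boxes and a
Searcher pays a box-dependent price for every inspection until she has found
them all. Kleiner recently solved the case $n=3$, $k=2$. We solve three infinite
families: three boxes with any number of balls and arbitrary positive costs; two
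balls with any number of boxes and arbitrary positive costs; and any numbers of
balls and boxes when the costs take at most two values. In each family the value
is the largest of an explicit list of rational functions, and a product-form
distribution restricted to an explicit set of placements is optimal for the
Hider. The lower bounds come from a single counting identity. Optimal Searcher
strategies are built recursively, without enumerating decision trees.
\end{abstract}

\section{Introduction}
A Searcher who retrieves one object from a box does not learn whether the box
holds another. She may look there again or move elsewhere, and when inspection
costs differ her choice should depend on everything she has seen so far. An
adversary who hides the objects faces a conflict of his own. Expensive boxes
make retrieval costly, but concentrating the objects in them makes the search
predictable. We determine how these effects balance in three infinite families
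of games.

The model is due to Lidbetter and Lin~\cite{LL}, who found its value for two
boxes and for equal costs. They showed that one distribution, which weights a
placement by the product of the costs of its balls, makes the Searcher
indifferent among all searches without redundant inspections. They conjectured
that the Hider can play optimally by restricting this distribution to a suitable
set of placements. Kleiner~\cite{K} proved this for two balls in three boxes,
where the value is the largest of three rational functions. His proof reduces
the searches to $42$ profiles and certifies the signs of $34$ mixing weights. He
asked whether a small family of distributions also suffices for three balls in
three boxes or for two balls in four boxes.

Box search games are reviewed in~\cite{Lrev}. The version with at most one ball
per box was solved by Lidbetter~\cite{L13}, and the multi-look version in which
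only failed inspections are charged was solved in~\cite{LL}. In both, an
unrestricted product-form distribution is optimal. Values given by maximizing a
ratio over subsets occur in the polymatroid game of Hellerstein and
Lidbetter~\cite{HL}. Our lower bound has a similar shape, and the main work is
to attain it by searches that can actually be carried out.

We extend Kleiner's theorem to any number of balls in three boxes and to two
balls in any number of boxes, which answers both of his questions. We also solve
every game with at most two distinct costs, a family containing both cases
solved in~\cite{LL}. Our starting point is to run a search for $k$ balls against
a placement of $k+1$ balls and record which ball it leaves behind. This gives a
lower bound for every support, together with a test for equality. We then
construct a Searcher strategy that passes the test in each of the three
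families.

\section{Model and a counting identity}
The boxes $[n]=\{1,\dots,n\}$ have inspection costs $\cc=(c_1,\dots,c_n)$,
labelled so that $c_1\ge\dots\ge c_n>0$. The Hider chooses a placement in
\[
\HH_k=\{x\in\mathbb Z_{\ge0}^n:x_1+\dots+x_n=k\},\qquad k\ge1.
\]
An inspection of box $i$ costs $c_i$. It removes one ball if the box has one
left, and otherwise it fails. The Searcher sees each outcome and stops at the
$k$th ball. She minimizes, and the Hider maximizes, the expected total cost.

Call a box \emph{closed} once an inspection of it has failed, and \emph{live}
until then. Nothing is gained by inspecting a closed box. A \emph{policy} is a
deterministic adaptive rule that inspects only live boxes, and a \emph{strategy}
is a random policy. There are finitely many policies, so the game has a value
$V$.

Let $e_i$ be the $i$th unit vector and $t_+=\max\{t,0\}$. For a set $A$ of
placements write
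\[
\cc^x=\prod_ic_i^{x_i},\qquad w(A)=\sum_{x\in A}\cc^x,\qquad
T_k=w(\HH_k),\qquad \partial A=\{x+e_i:x\in A,\ i\in[n]\}.
\]
In particular $T_1=c_1+\dots+c_n$. The \emph{saving} $S(x)$ of a policy is the
sum of the costs of the boxes that are live when the search against $x$ ends.
Each ball and each closed box is paid for once, so the total cost is
\begin{equation}\label{eq:cost}
C(x)=\cc\cdot x+T_1-S(x).
\end{equation}
For a strategy, $C$ and $S$ denote expectations.

A policy prescribes a move after every history that has fewer than $k$ successes
and leaves some box live, because each such history is consistent with a
placement in $\HH_k$. We may therefore run it against fewer than $k$ balls, in
which case it closes all the boxes. We may also run it against
$y\in\HH_{k+1}$. In that case let $\phi(y)\in\HH_k$ record the $k$ balls that it
finds.

\begin{lemma}[Counting identity]\label{lem:count}
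Box $i$ is live at the end of the search against $x\in\HH_k$ if and only if
$\phi(x+e_i)=x$. Consequently $\cc^xS(x)=w(\phi^{-1}(x))$.
\end{lemma}
\begin{proof}
The searches against $x$ and $x+e_i$ agree until box $i$ is inspected for the
$(x_i+1)$th time. If this never happens, box $i$ stays live and
$\phi(x+e_i)=x$. If it happens, the first search closes box $i$ and the second
finds $x_i+1$ balls there. The identity follows because every element of
$\phi^{-1}(x)$ has the form $x+e_i$, with weight $c_i\cc^x$.
\end{proof}

\section{Value candidates and Hider supports}
For nonempty $A\subseteq\HH_k$, let $h_A$ be the distribution on $A$ with
$h_A(x)=\cc^x/w(A)$. Its candidate value is
\begin{equation}\label{eq:VA}
V_A=T_1+\frac{\sum_{x\in A}\cc^x\,(\cc\cdot x)-w(\partial A)}{w(A)}.
\end{equation}

\begin{theorem}[Value and optimal Hider strategies]\label{thm:main}
Let $c_1\ge\dots\ge c_n>0$, and suppose that one of the following holds.
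\begin{enumerate}[label=\textup{(\roman*)},itemsep=3pt,topsep=3pt]
\item $n=3$. Let $\FF$ consist of the nonempty sets
$\{x\in\HH_k:x_1\ge s,\ \cc\cdot x>\lambda\}$, where $s\in\{0,\dots,k\}$ and
$\lambda\in\mathbb R$.
\item $k=2$. Let $\FF$ consist of the $n$ sets
$A_m=\{x\in\HH_2:x_1+\dots+x_m\ge1\}$, where $m\in[n]$.
\item $c_1=\dots=c_N$ and $c_{N+1}=\dots=c_n$ for some $1\le N<n$. Let $\FF$
consist of the $k+1$ sets $\{x\in\HH_k:x_1+\dots+x_N\ge s\}$, where
$s\in\{0,\dots,k\}$.
\end{enumerate}
Then
\[
\boxed{V=\max_{A\in\FF}V_A.}
\]
For each maximizing $A$ the distribution $h_A$ is optimal for the Hider, and so
is any mixture of these distributions.
\end{theorem}

In case (i) there are at most $(k+1)\binom{k+2}{2}$ candidates. All the sets in
the theorem are \emph{shifted}, meaning that they are closed under moving a ball
to a box of smaller index. For such sets $V_A$ has a simple interpretation. The
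\emph{sequential policy} empties the boxes in the order $1,2,\dots,n$. Against
balls in boxes $i_1\le\dots\le i_k$ it costs
\begin{equation}\label{eq:g}
g(x)=c_{i_1}+\dots+c_{i_{k-1}}+(c_1+c_2+\dots+c_{i_k}).
\end{equation}
Lemma~\ref{lem:lower} below shows that $V_A$ is the mean of $g$ under $h_A$
whenever $A$ is shifted. Thus case (ii) reads
\[
V=\max_{1\le m\le n}
\frac{\sum_{i=1}^m\sum_{j=i}^n c_ic_j\,(c_i+c_1+\dots+c_j)}
     {\sum_{i=1}^m\sum_{j=i}^n c_ic_j}.
\]
For $n=3$ these are the three candidates of~\cite{K}. For $n=4$, four nested
supports suffice.

\begin{remark}[Three balls in three boxes]\label{rem:seven}
For $n=k=3$, seven candidates suffice. Write placements as triples
$i_1\le i_2\le i_3$, so that shifted sets are down-sets in the componentwise
order. Take a largest shifted set $A$ with $V_A=V$, and a maximal triple
$(i_1,i_2,i_3)$ in it. This triple has $g\ge V$, since otherwise deleting it
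would give a larger candidate. Now adjoin all triples with $j_1\le i_1$ and
$j_2\le i_2$. The set remains shifted, and any new triple has $j_3>i_3$, hence
$g\ge V$ by \eqref{eq:g}. By the choice of $A$, no triple is new. Membership in
$A$ therefore depends only on the first two indices, which range over one of the
seven nonempty down-sets of $\{11,12,13,22,23,33\}$. The corresponding supports
have sizes $3,5,6,7,8,9,10$. Unlike the two-ball supports they are not nested,
as the second and third rows of Table~\ref{tab:ex} show.
\end{remark}

\begin{table}[!htb]
\centering
\caption{Examples of Theorem~\ref{thm:main}. The two-ball rows agree with the
linear programming solutions in~\cite[Examples 6 and 7]{LL}.}\label{tab:ex}
\begin{tabular}{@{}cclcc@{}}
\toprule
$k$ & $\cc$ & Optimal support & Support size & Value\\
\midrule
3 & $(3,2,1)$ & $x_1\ge1,\ \cc\cdot x>5$ & 5 & $245/24$\\
3 & $(3,2,2)$ & $x_1\ge1$ & 6 & $361/33$\\
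3 & $(4,4,1)$ & $x_3\le1$ & 7 & $291/19$\\
2 & $(10,9,1,1)$ & $x_1+x_2\ge1$ & 7 & $2673/103$\\
2 & $(100,10,1,0.99)$ & $x_1\ge1$ & 4 & $\approx201.0972$\\
3 & $(2,2,1,1)$ & $x_1+x_2\ge1$ & 16 & $143/17$\\
\bottomrule
\end{tabular}
\end{table}

\section{Hider lower bounds}
The bounds in this section hold for all $n$, $k$ and $\cc$. Say that a policy
\emph{respects} $A$ if $\phi(\partial A)\subseteq A$, and that a strategy
respects $A$ if its policy does so almost surely. By Lemma~\ref{lem:count}, a
policy respects $A$ exactly when no search against a placement $x\notin A$ ends
with a live box $i$ for which $x+e_i\in\partial A$.

\begin{lemma}\label{lem:lower}
For every nonempty $A\subseteq\HH_k$ and every strategy,
$\mathbb E_{h_A}[C]\ge V_A$, with equality if the strategy respects $A$. If $A$
is shifted, the sequential policy respects $A$, so $V_A=\mathbb E_{h_A}[g]$.
\end{lemma}
\begin{proof}
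For any policy $\phi^{-1}(A)\subseteq\partial A$, and the two sets coincide if
the policy respects $A$. Lemma~\ref{lem:count} gives
$\sum_{x\in A}\cc^xS(x)=w(\phi^{-1}(A))\le w(\partial A)$. The first assertion
now follows from \eqref{eq:cost} and \eqref{eq:VA}.

Let $A$ be shifted and $y=x+e_i$ with $x\in A$. The sequential policy leaves a
ball in the last occupied box $l\ge i$ of $y$. So $\phi(y)$ is either $x$ or the
result of moving one ball of $x$ from box $l$ to box $i<l$. In both cases it
belongs to $A$.
\end{proof}

For $A=\HH_k$ this recovers the equalizing property in~\cite[Lemma 1]{LL}, and
for $n=3$, $k=2$ it gives the lower bounds of~\cite{K}. Shifted sets are the
strongly stable sets of monomials, and the last step of the proof is the usual
decomposition for such sets~\cite{EK}.

It remains, in each case of the theorem, to find a set $A\in\FF$, a number $v$
and a strategy such that
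\begin{equation}\label{eq:goal}
\text{the strategy respects }A,\qquad C=v\text{ on }A,\qquad
C\le v\text{ on }\HH_k.
\end{equation}
Indeed, Lemma~\ref{lem:lower} then gives
$V\le v=V_A\le\max_{A'\in\FF}V_{A'}\le V$. This proves the formula and shows
that the strategy and all maximizing distributions are optimal.

\section{Upper bound for three boxes}\label{sec:three}
Write the costs as $a\ge b\ge c$, put $\theta=c/b$, and identify
$x=(i,k-i-j,j)$ with the pair $(i,j)$. As in the two-box solution of~\cite{LL},
the Searcher will leave box~1 after finding a random number of balls in it. Here
she may return to it before she has finished with box~3. We first compute the
required probabilities and then describe the search.

Given a trial value $v$, put
\[
D_{ij}=(\cc\cdot x+a+b-v)_+=\bigl((a-b)i-(b-c)j+kb+a+b-v\bigr)_+.
\]
By \eqref{eq:cost}, a saving of $c+D_{ij}$ keeps the cost at most $v$. Set
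$\psi_{-1}=0$ and $P_{-1,j}=0$. For $i=0,\dots,k$ in turn and $0\le j\le k-i$,
define
\begin{align}
G_{ij}&=D_{ij}+cP_{i-1,j+1},\notag\\
\psi_i&=\min\Bigl\{t\ge\psi_{i-1}:
 \sum_{j=0}^{k-i}\theta^j(G_{ij}-at)_+\le b(1-\psi_{i-1})_+\Bigr\},
 \label{eq:psi}\\
P_{ij}&=\min\{\psi_i,\,G_{ij}/a\}.\notag
\end{align}
The array $D$ is nonnegative, nondecreasing in $i$ and nonincreasing in $j$. By
induction on $i$, so are $G$ and $P$. If $\psi_i>\psi_{i-1}$, the inequality in
\eqref{eq:psi} is an equality at $t=\psi_i$.

Explicitly, $\psi_i$ is the largest of $\psi_{i-1}$ and the numbers
\[
\frac{\sum_{j\in J}\theta^jG_{ij}-b(1-\psi_{i-1})_+}{a\sum_{j\in J}\theta^j},
\qquad\emptyset\ne J\subseteq\{0,\dots,k-i\}.
\]
All these quantities are therefore continuous in $v$. For large $v$ we have
$\psi_k=0$, while $\psi_k\ge\psi_0\to\infty$ as $v\to-\infty$. Fix $v$ with
$\psi_k=1$, and let $s$ be the first index with $\psi_s>0$.

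\begin{lemma}\label{lem:strict}
We have $0<\psi_s<\psi_{s+1}<\dots<\psi_k=1$.
\end{lemma}
\begin{proof}
Suppose first that the sequence reaches $1$ for the first time at some $i<k$.
Equality in \eqref{eq:psi}, whose right side is positive, gives $G_{i0}>a$. At
the next step the right side is zero, so $a\psi_{i+1}\ge G_{i+1,0}>a$. This is
impossible, and hence $\psi_{k-1}<1$.

If the lemma fails, there is thus an $i<k$ with
$\psi_{i-1}<\psi_i=\psi_{i+1}=t<1$. Then
\begin{equation}\label{eq:stall}
\sum_{j=0}^{k-i}\theta^j(G_{ij}-at)_+>b(1-t)\ge
\sum_{j=0}^{k-i-1}\theta^j(G_{i+1,j}-at)_+.
\end{equation}
Since $G_{i+1,j}\ge G_{ij}$, the last term on the left must be positive, that
is, $G_{i,k-i}>at$. It follows that $P_{ij}=t$ for every $j$, and that
$D_{i,k-i}>(a-c)t\ge0$. For $l\ge i$ and $0\le j\le k-l$, monotonicity now gives
$D_{lj}>0$ and
\[
E_{lj}:=D_{lj}-(a-c)t>0.
\]
Put $M_l=\sum_{j=0}^{k-l}\theta^jE_{lj}$. We have $G_{ij}-at\le E_{ij}$ and
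$G_{i+1,j}-at=E_{i+1,j}$, so \eqref{eq:stall} implies
$M_i>b(1-t)\ge M_{i+1}$. For $i\le l<k$,
\[
M_l-M_{l+1}=\theta^{k-l}E_{l,k-l}-(a-b)\sum_{j=0}^{k-l-1}\theta^j .
\]
This difference is nondecreasing in $l$, because $\theta\le1$ and $E_{l,k-l}$ is
positive and nondecreasing. It is positive at $l=i$, so $M_l\le b(1-t)$ for all
$l>i$.

Finally, if $l>i$ and $\psi_{l-1}=t$, then $G_{lj}-at\le E_{lj}$, and
\eqref{eq:psi} gives $\psi_l=t$. By induction $\psi_k=t<1$, a contradiction.
\end{proof}

Define
\[
R_{ij}=\frac1b\sum_{l=j}^{k-i}\theta^{l-j}(G_{il}-a\psi_i)_+
\quad(0\le j\le k-i),\qquad R_{i,k-i+1}=0.
\]
These numbers are nonincreasing in $j$, since $G$ is. By \eqref{eq:psi} and
Lemma~\ref{lem:strict}, $R_{i0}\le1-\psi_{i-1}$, with equality for $i\ge s$.
Moreover,
\begin{equation}\label{eq:balance}
aP_{ij}+bR_{ij}-cR_{i,j+1}=aP_{ij}+(G_{ij}-a\psi_i)_+=G_{ij}.
\end{equation}

Draw $U$ uniformly from $(0,1]$, and put $I=\min\{i:U\le\psi_i\}$, so that
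$I\ge s$. Independently draw $Z_i\in\{0,\dots,k-i\}$ for $0\le i\le k$, with
\[
\Pr(Z_i\ge j)=\frac{R_{ij}}{1-\psi_{i-1}}\qquad(1\le j\le k-i).
\]
For $i\ge s$ this formula also holds at $j=0$. Since $R_{ij}>0$ implies
$P_{ij}=\psi_i$, we have $P_{i0}=\psi_i$ for $i\ge s$ and, almost surely,
\begin{equation}\label{eq:center}
P_{I,Z_I}=\psi_I\ge U.
\end{equation}

To search a box \emph{up to} $t$ means to inspect it until it is closed or has
yielded $t$ balls in total. To \emph{exhaust} it means to inspect it until it is
closed. The Searcher performs the following steps, stopping as soon as she has
$k$ balls.
\begin{enumerate}[topsep=3pt]
\item Search box 1 up to $I$. Let $i_0$ be the number of balls found.
\item Search box 3 up to $Z_{i_0}$.
\item Exhaust box 2. This reveals $r=x_1+x_3$.
\item If box 1 is live, search it up to
$L=\min\{l\in\{0,\dots,r\}:U\le P_{l,r-l}\}$.
\item Exhaust box 3, and then box 1.
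\end{enumerate}
If box 1 is live in step 4, then $r\ge I$ and $P_{r0}=\psi_r\ge U$, so $L$
exists. Against the placement $(i,j)$, monotonicity of $P$ gives
\begin{equation}\label{eq:L}
L\le i\iff U\le P_{ij},\qquad L<i\iff U\le P_{i-1,j+1}.
\end{equation}

\begin{lemma}\label{lem:events}
Almost surely, when the search against $(i,j)$ ends:
\begin{itemize}
\item box $1$ is live if and only if $U\le P_{ij}$;
\item box $2$ is live if and only if $U>\psi_{i-1}$ and $Z_i\ge j$;
\item box $3$ is closed if and only if either $U\le P_{i-1,j+1}$, or
$U>\psi_{i-1}$ and $Z_i>j$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $i\le I$. Then $U>\psi_{i-1}\ge P_{i-1,j+1}$, and step 1 removes
all $i$ balls from box 1. If $Z_i\ge j$, the search ends by step 3 with box 2
live, and box 3 has been closed exactly when $Z_i>j$. If $Z_i<j$, box 2 is
closed and the search ends in step 5 with box 3 live. This proves the statements
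about boxes 2 and 3.

For box 1 there are three possibilities. If $i<I$, it is closed in step 1, and
$U>\psi_i\ge P_{ij}$. If $i=I$ and $Z_i\ge j$, it stays live, and $U\le P_{ij}$
by \eqref{eq:center}. If $i=I$ and $Z_i<j$, it is closed in step 4 exactly when
$L>i$, and \eqref{eq:L} applies.

Now suppose that $i>I$, so that $U\le\psi_{i-1}$. A ball remains in box 1 during
step 3, and hence box 2 is closed. If $Z_I\ge j$, the last ball is found in
box~1, which stays live, and $P_{ij}\ge P_{I,Z_I}\ge U$. If $Z_I<j$, box 1 is
closed exactly when $L>i$. This proves the statement about box 1. If $Z_I>j$,
box 3 is closed in step 2, and $P_{i-1,j+1}\ge P_{I,Z_I}\ge U$. If $Z_I\le j$,
box 3 is closed exactly when a ball remains in box 1 after step 4, that is, when
$L<i$. Together with \eqref{eq:L}, this proves the statement about box 3.
\end{proof}

\begin{proposition}\label{prop:three}
This strategy satisfies \eqref{eq:goal} for
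$A=\{x:x_1\ge s,\ \cc\cdot x>v-a-b\}$.
\end{proposition}
\begin{proof}
The two events that close box 3 in Lemma~\ref{lem:events} are disjoint. The
probability that box 2 stays live is at least $R_{ij}$, with equality for
$i\ge s$. Using \eqref{eq:balance}, we obtain
\[
S(x)\ge aP_{ij}+bR_{ij}+c\,(1-P_{i-1,j+1}-R_{i,j+1})=c+D_{ij},
\]
again with equality for $i\ge s$. Thus $C\le v$ everywhere and $C=v$ on $A$. The
set $A$ is nonempty because $D_{s0}=G_{s0}\ge a\psi_s>0$.

To see that $A$ is respected, take $x=(i,j)\notin A$. If $i<s$, then box 1 is
closed. The placements $x+e_2$ and $x+e_3$ have fewer than $s$ balls in box 1,
so neither lies in $\partial A$. If $i\ge s$, then $D_{ij}=0$. Hence $D$
vanishes at all $(i',j')$ with $i'\le i$ and $j'\ge j$, and by induction so do
$G$ and $P$. It follows that $P_{ij}=R_{ij}=0$, so only box 3 stays live.
Removing any ball from $x+e_3$ leaves a placement $x'$ with
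$\cc\cdot x'\le\cc\cdot x\le v-a-b$. Therefore $x+e_3\notin\partial A$.
\end{proof}

This proves Theorem~\ref{thm:main}(i). It also shows that $v=V$, so an optimal
strategy is obtained by running \eqref{eq:psi} once with the value given by the
theorem. For example, $\cc=(3,2,1)$ and $k=2$ give $v=173/24$ and
$(\psi_0,\psi_1,\psi_2)=(1/24,\,29/72,\,1)$.

\section{Upper bound for two balls}\label{sec:two}
Write $ij$, with $i\le j$, for the placement with balls in boxes $i$ and $j$.
For an interval $B\subseteq[n]$, let $\mu(B)$ be the mean of $g(ij)$, with
weights $c_ic_j$, over the placements with $i\in B$. Thus
$V_{A_m}=\mu([1,m])$. We will add the boxes one at a time, from the cheapest to
the most expensive. The following estimate limits the probability with which a
new box must be left uninspected.

\begin{lemma}\label{lem:third}
For $2\le m\le n$, we have $\mu([1,m])\ge\mu([2,m])-c_1/3$.
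\end{lemma}
\begin{proof}
For $y\in\partial A_m$, obtain $\tilde\phi(y)$ by deleting a ball chosen
uniformly among those whose deletion leaves a placement in $A_m$. This random
map need not come from a strategy. For $x\in A_m$ put
\[
\tilde C(x)=\cc\cdot x+T_1-\sum_lc_l\Pr\bigl(\tilde\phi(x+e_l)=x\bigr).
\]
All means below use the weights $\cc^x$. Since $\tilde\phi$ maps $\partial A_m$
into $A_m$, the mean of $\tilde C$ over $A_m$ is $V_{A_m}=\mu([1,m])$.

Let $x=ij$. The probability in the sum is $(x_l+1)/2$ if both $j$ and $l$ exceed
$m$, and $(x_l+1)/3$ otherwise. With $p=c_1+\dots+c_m$ and $q=T_1-p$, this gives
\[
\tilde C(ij)=\tfrac23(p+c_i)+\chi_j,\qquad
\chi_j=\begin{cases}\frac23(q+c_j),&j\le m,\\[2pt]
\frac12(q+c_j),&j>m.\end{cases}
\]
Let $A'=\{ij:2\le i\le m\}$. The same construction in the game on boxes
$2,\dots,n$ produces the function $\tilde C-2c_1/3$ on $A'$, and its mean is
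$\mu([2,m])-c_1$. The mean of $\tilde C$ over $A'$ is therefore
$\mu([2,m])-c_1/3$.

It suffices to show that the mean over $A_m\setminus A'=\{1j:j\in[n]\}$ is at
least as large. The term $\frac23(p+c_i)$ is largest at $i=1$. On
$A_m\setminus A'$ the index $j$ has weight proportional to $c_j$. On $A'$ its
weight is $c_j\sum_{i=2}^{\min\{j,m\}}c_i$, and the additional factor is
nondecreasing in $j$. Since $\chi_j$ is nonincreasing, Chebyshev's sum
inequality shows that its mean over $A'$ is at most its mean over
$A_m\setminus A'$.
\end{proof}

We also use a theorem of Shapley~\cite{Sh}. Let $F$ be a supermodular function
on the subsets of $[n]$ with $F(\emptyset)=0$. Suppose that
$\sum_{j\in X}z_j\ge F(X)$ for every $X$, with equality for $X=[n]$. Then there
is a random ordering of $[n]$ such that
$z_j=\mathbb E[F(X_j\cup\{j\})-F(X_j)]$ for all $j$, where $X_j$ is the set of
elements that follow $j$.

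\begin{proposition}\label{prop:two}
For $k=2$ there are a partition of $[n]$ into consecutive intervals
$B_1,\dots,B_t$, called blocks, with $\mu(B_1)\ge\dots\ge\mu(B_t)$, and a
strategy such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item until the first success, it inspects a box only if all boxes in earlier
blocks are closed;
\item its cost against $ij$ is $\mu(B_l)$ whenever $i\in B_l$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $n$; the case $n=1$ is immediate. Let $a=c_1$, and take
blocks $B_1,\dots,B_t$ and a strategy $\sigma$ for the game on boxes
$2,\dots,n$. Put $v_l=\mu(B_l)$, computed in the game with all $n$ boxes. The
cost of $\sigma$ in the smaller game is then $v_l-a$ when $i\in B_l$.

\medskip\noindent\emph{The new blocks.}
We pool adjacent violators, as in isotonic regression~\cite{Ay}. Write
$B^r=\{1\}\cup B_1\cup\dots\cup B_r$. Choose the least $r\ge0$ such that $r=t$
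or $\mu(B^r)\ge v_{r+1}$, and put $v=\mu(B^r)$. The new blocks are
$B^r,B_{r+1},\dots,B_t$, and their means are nonincreasing. For $l<r$ we have
$\mu(B^l)<\mu(B^{l+1})<v_{l+1}$. Hence $v_l>v$ exactly when $l\le r$, and
$v\ge\mu(B^1)$ if $r\ge1$. Define
\[
\psi_1=0,\qquad\psi_j=\frac{(v_l-v)_+}{a}\quad(j\in B_l),\qquad u_j=1-\psi_j.
\]
By Lemma~\ref{lem:third}, $\psi_j\le1/3$ for every $j$.

\medskip\noindent\emph{The new strategy.}
Draw $U$ uniformly from $(0,1]$ and put $K=\{j:\psi_j<U\}$. The complement of
$K$ is $B_1\cup\dots\cup B_l$ for some $0\le l\le r$, and
$\Pr(j,j'\in K)=\min\{u_j,u_{j'}\}$. Independently draw an ordering $\pi$ of
$[n]$, with a distribution to be chosen below. Follow $\sigma$ until it finds a
ball or all boxes outside $K$ are closed.
\begin{itemize}[topsep=3pt]
\item If a ball has been found, continue with $\sigma$, and inspect box 1 only
after all other boxes are closed.
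\item Otherwise inspect box 1. After a failure, resume $\sigma$. After a
success, inspect the boxes of $K$ in the order $\pi$.
\end{itemize}
Property (a) holds for the new blocks. Against $ij$ with $i\in B_l$, box 1 is
inspected exactly when $i\in K$. The cost is therefore
$v_l-a+au_i=\min\{v_l,v\}$, as required by (b).

Against $1j$, the saving is $a$ if $j\notin K$. If $j\in K$, it is $c_j$ plus
the costs of the boxes of $K$ that follow $j$ in $\pi$. Put
\[
\kappa=a+T_1-v,\qquad\eta_j=\kappa-(a-c_j)\psi_j,\qquad
F(X)=\sum_{\substack{j,j'\in X\\j<j'}}c_jc_{j'}\min\{u_j,u_{j'}\}.
\]
The function $F$ is supermodular. With $X_j$ the set of boxes following $j$ in
$\pi$, equation \eqref{eq:cost} becomes
\begin{equation}\label{eq:row}
c_j\bigl(C(1j)-v\bigr)=c_j\eta_j-\mathbb E\bigl[F(X_j\cup\{j\})-F(X_j)\bigr].
\end{equation}
We must choose $\pi$ so that the right side vanishes for every $j$.

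Write $B^r=[1,m]$. By (a), the strategy respects $A_m$ for any $\pi$, so its
mean cost under $h_{A_m}$ is $v$. We have already found its cost to be $v$ on
the placements of $A_m$ with $i\ge2$. Summing \eqref{eq:row} over $j$ therefore
gives
\begin{equation}\label{eq:total}
\sum_jc_j\eta_j=F([n]).
\end{equation}
By Shapley's theorem, it remains to show that $\sum_{j\in X}c_j\eta_j\ge F(X)$
for every $X$.

\medskip\noindent\emph{The subset inequalities.}
We first prove
\begin{equation}\label{eq:eta}
0\le\tfrac34\kappa\le\eta_j\le\kappa.
\end{equation}
Since $g\le a+T_1$, we have $\kappa\ge0$. This settles the case $\psi_j=0$.
Suppose that $\psi_j>0$ and $j\in B_l$. The cost $v_l-a$ of $\sigma$ against
$jj$ is at most $T_1-a+c_j$, because box $j$ stays live. Thus
$v+a\psi_j=v_l\le T_1+c_j$, and $\psi_j\le1/3$ gives
\[
\kappa\ge(a-c_j)+a\psi_j\ge4(a-c_j)\psi_j.
\]
This proves \eqref{eq:eta}.

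Suppose now that $F(X)>\sum_{j\in X}c_j\eta_j$ for some $X$, necessarily
nonempty. Put $W=\sum_{j\in X}c_ju_j$. Then
\[
\tfrac12W\sum_{j\in X}c_j\ge F(X)>\tfrac34\kappa\sum_{j\in X}c_j,
\]
so $W>3\kappa/2$. For any $j\notin X$, using $\min\{u_j,u_{j'}\}\ge u_ju_{j'}$
and $u_j\ge2/3$, we obtain
\[
F(X\cup\{j\})-F(X)\ge c_ju_jW>c_j\kappa\ge c_j\eta_j.
\]
Hence $X\cup\{j\}$ also violates its inequality. Adding boxes one at a time
contradicts \eqref{eq:total}. The required distribution of $\pi$ therefore
exists, and the induction is complete.
\end{proof}

If $B_1=[1,m]$ in Proposition~\ref{prop:two}, the strategy satisfies
\eqref{eq:goal} with $A=A_m$ and $v=\mu(B_1)$. This proves
Theorem~\ref{thm:main}(ii).

\section{Upper bound for two cost levels}\label{sec:levels}
Suppose that the first $N$ boxes cost $a$ and the other $M=n-N$ boxes cost
$b\le a$. Call them the first and second groups. We combine a random quota for
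the first group, as in~\cite{LL}, with a schedule that makes the saving in a
group depend only on the number of balls it contains.

Let $E_{lr}$ be independent exponential variables of mean one. Schedule the
$t$th inspection of box $l$ at time $\sum_{r=1}^tE_{lr}/r$. To follow the
schedule of a group is to make its inspections in chronological order, skipping
closed boxes.

\begin{lemma}\label{lem:clock}
Suppose that a group contains $i\ge0$ balls, of which $x_l$ are in box $l$. When
its schedule has found all of them, box $l$ is live with probability
$(x_l+1)/(i+1)$.
\end{lemma}
\begin{proof}
Box $l$ is live exactly when its $(x_l+1)$th scheduled time exceeds the
$x_{l'}$th scheduled time of every other occupied box $l'$ in the group. By
R\'enyi's representation~\cite{Re}, a $t$th scheduled time is distributed as the
maximum of $t$ independent exponential variables of mean one. The required
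probability is thus the probability that the largest of $i+1$ such variables is
one of $x_l+1$ specified variables.
\end{proof}

When $i$ balls lie in the first group, the expected costs of the live boxes in
Lemma~\ref{lem:clock} are, for the two groups respectively,
\[
\rho_i=a+\frac{a(N-1)}{i+1},\qquad\tau_i=b+\frac{b(M-1)}{k-i+1}.
\]
Both sequences are positive and convex on $\{0,\dots,k\}$, and $\rho_i$ is
nonincreasing. For a trial value $v$, define
\begin{gather*}
d_i=ai+b(k-i)+T_1-v,\qquad\Phi_i(t)=d_i-\rho_it-\tau_i(1-t),\\
\psi_{-1}=0,\qquad
\psi_i=\psi_{i-1}+\frac{\Phi_i(\psi_{i-1})_+}{\rho_i}\quad(0\le i\le k).
\end{gather*}
As before, $\psi_k$ is continuous in $v$, vanishes for large $v$, and tends to
infinity as $v\to-\infty$. Fix $v$ with $\psi_k=1$, and let $s$ be the first
index with $\psi_s>0$.

The Searcher independently draws $I$ with $\Pr(I\le i)=\psi_i$. She follows the
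first schedule until she has $I$ balls or the first group is closed. She then
follows the second schedule until she has $k$ balls or the second group is
closed. If necessary, she resumes the first schedule.

\begin{proposition}\label{prop:levels}
This strategy satisfies \eqref{eq:goal} for $A=\{x:x_1+\dots+x_N\ge s\}$.
\end{proposition}
\begin{proof}
Let $x$ have $i$ balls in the first group. The expected saving is $\tau_i$ if
$I>i$, is $\rho_i+\tau_i$ if $I=i$, and is $\rho_i$ if $I<i$. Hence
\[
S(x)=\rho_i\psi_i+\tau_i(1-\psi_{i-1})\ge d_i,
\]
with equality whenever $\psi_i>\psi_{i-1}$. In particular $C\le v$. Since
$I\ge s$, the strategy finds at least $s$ balls in the first group against every
element of $\partial A$, so it respects $A$.

It remains to show that $\psi_i>\psi_{i-1}$ for all $i\ge s$. Otherwise there is
an $i<k$ with $\psi_{i-1}<\psi_i=\psi_{i+1}=t$, and then
\[
\Phi_i(t)=\tau_i(\psi_i-\psi_{i-1})>0\ge\Phi_{i+1}(t).
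\]
Because $0\le t\le1$, the sequence $\Phi_l(t)$ is concave in $l$. It is
therefore nonpositive for all $l>i$, which gives $t=\psi_k=1$. But
$\Phi_l(1)=d_l-\rho_l$ is nondecreasing in $l$, contradicting the last display.
\end{proof}

This proves case (iii) and completes the proof of Theorem~\ref{thm:main}.

\section{Discussion and conclusions}
In all three families an optimal Hider keeps the product weights and chooses
only their support. This establishes the conjecture of~\cite{LL} for these
families. The sequential policy is a best response to each of the exhibited
distributions, so the value can be computed from that one policy. The Searcher
needs the more elaborate strategies above in order to spread its cost evenly
over the support.

The form of the support depends on the family. With two balls, the Hider
guarantees one ball among the $m$ most expensive boxes, and the nested supports
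of~\cite{K} persist for every $n$. With three boxes, he imposes one threshold on
the number of balls in the most expensive box and another on the total retrieval
cost. These supports cease to be nested already for three balls.

The lower bound of Lemma~\ref{lem:lower} is general, but each upper bound uses a
special feature. With three boxes, closing box 2 reveals the total in the other
two. With two balls, the continuation after a success is just an ordering. With
two cost levels, a group can be summarized by its number of balls. We do not
claim the formula outside these families. The first case beyond them that is not
covered by earlier work is three balls in four boxes with at least three
distinct costs.

\end{document}
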